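# Beyond the Sample Range: The Exact Error Exponent of Copula Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the misclassification error of copula discriminant analysis can be when the classes are well separated. With $n$ observations per class, the marginal transformations can be learned only within $\sqrt{2\log n}$ standard deviations of a class mean. We determine what this costs. The minimax error over the transformations is $\Phi(-r+o(1+r))$, where $r$ is an explicit censored version of half the Mahalanobis distance. This holds uniformly over all dimensions, all mean vectors and all well conditioned correlation matrices, without sparsity. Consequently the Bayes exponent can be unattainable, an independent feature lowers the error by at most a factor $n^{1+o(1)}$, and selecting exactly the discriminant features can cost an arbitrary power of $n$. For sparse high dimensional models with all parameters unknown, we give a rank-based classifier whose exponent is arbitrarily close to the minimax one.

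**Keywords:** high dimensional statistics, discriminant analysis, Gaussian copula, rank-based statistics, error exponent

## 1. Introduction

Copula discriminant analysis assumes that the linear discriminant model holds after an unknown monotone transformation of each feature. Lin and Jeon (2003) introduced the model. Han, Zhao and Liu (2013), whose method is called CODA, and Mai and Zou (2015) brought it to high dimensions.

Let $Y\in\{0,1\}$ be a label with equal priors, and let $X\in\mathbb R^d$ satisfy
$$Z:=f(X)=(f_1(X_1),\dots,f_d(X_d))^T,\qquad (Z\mid Y=k)\sim N(\mu_k,\Sigma),\tag{1}$$
where the $f_j$ are increasing bijections of $\mathbb R$. Location and scale can be absorbed into $f$, so we take $\Sigma$ to be a correlation matrix and $\mu_1=-\mu_0=m$. The Bayes rule uses the sign of $f(x)^T\beta^*$, where $\beta^*=2\Sigma^{-1}m$. Its error is $\Phi(-\sqrt{m^T\Sigma^{-1}m})$.

Existing guarantees for this model are additive. Han et al. (2013) and Mai and Zou (2015) show that the excess over the Bayes error vanishes. Zhao and Wegkamp (2014) and Cai and Zhang (2021) bound the excess in larger copula models. Such bounds say little once the Bayes error is of order $1/n$ or smaller. That regime occurs in practice: in the genomic study of Han et al., the errors of CODA lie between 0.2% and 0.7% with 200 training points. For Gaussian data, Cai and Zhang (2019) show that sparse linear rules retain the Bayes exponent as the separation grows. We know of no corresponding result for unknown $f$.

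We answer three questions about well separated classes.

1. *What is the smallest attainable error?* The training data do not locate a value that falls beyond both samples, or in a gap between them. We identify all values in each such region and measure the distance that remains between the classes. This distance gives the minimax exponent in every dimension (Theorem 4).
2. *Which rule attains it?* The plug-in rule of CODA can fail to, even with the correct direction. We construct a rule that compares two quadratic programs (Theorem 6).
3. *Which features should be used?* Features with $\beta^*_j=0$ become informative when a discriminant feature is censored, and they can supply almost the entire exponent (Section 5.2).

Section 2 fixes notation and estimators. Section 3 defines the distance and the classifier, Section 4 states the results, and Section 5 gives examples. The longer proofs are in the appendices.

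## 2. Background

Write $\bar\Phi=1-\Phi$ and $L=\sqrt{2\log n}$. Let $[t]_\ell=\max(-\ell,\min(t,\ell))$, applied to vectors entrywise. We reserve $\langle u,v\rangle=u^T\Sigma^{-1}v$ and $\|v\|=\langle v,v\rangle^{1/2}$ for the Mahalanobis geometry. Throughout we assume
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I.\tag{2}$$
Thus $\kappa^{-1/2}\|v\|_2\le\|v\|\le\kappa^{1/2}\|v\|_2$. Also $|v_j|\le\|v\|$, because $\Sigma_{jj}=1$. The constants $c,C$ depend only on $\kappa$.

### 2.1 The Minimax Error

We observe $n$ independent points from each class. Let $\mathcal C(\hat g)$ be the error of a classifier $\hat g$, given the training data. To isolate the cost of not knowing $f$, define
$$\mathcal R_n(m,\Sigma)=\inf_{\hat g}\sup_f\mathbb E\,\mathcal C(\hat g).$$
The infimum is over all classifiers. They may depend on $(m,\Sigma)$ and need not be based on ranks.

Han et al. additionally require $f$ to preserve means and variances. Like Lin and Jeon, we do not. Our upper bounds cover that submodel. So does the lower bound for rank-based rules, whose expected error does not depend on $f$.

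### 2.2 Rank-Based Estimators

Let $\hat F_{kj}$ be the empirical distribution function of feature $j$ in class $k$. For a level $\ell>0$, put
$$\hat u_{kj}(t)=[\Phi^{-1}(\hat F_{kj}(t))]_\ell,\qquad \hat m_j=\hat u_{0j}(\tilde x_j),$$
where $\tilde x_j$ is the $n$-th smallest of the $2n$ pooled values of feature $j$. Let $\hat\Sigma_{ij}=\sin(\pi\hat\tau_{ij}/2)$, with $\hat\tau_{ij}$ Kendall's tau in class 0. The next lemma is a high probability form of estimates of Liu et al. (2012) and Han et al. (2013, Theorem 2).

**Lemma 1** *Fix $\gamma\in(0,1/10]$, and set $\ell=\sqrt{2(1-8\gamma)\log n}$ and $\eta=n^{-2\gamma}$. If $\log d\le n^\gamma$ and $n$ is large, then with probability at least $1-\exp(-n^{2\gamma})$, for all $k,j,t$,*
$$|\hat u_{kj}(t)-[f_j(t)-\mu_{kj}]_\ell|\le\eta,\qquad|\hat m_j-[m_j]_\ell|\le\eta,\qquad\|\hat\Sigma-\Sigma\|_{\max}\le n^{-1/3}.$$

## 3. Methods

### 3.1 The Censored Distance

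Call $z,z'\in\mathbb R^d$ *equivalent at level $\ell$* if
$$[z+m]_\ell=[z'+m]_\ell\quad\text{and}\quad[z-m]_\ell=[z'-m]_\ell.$$
This means that for each $j$, either $z_j=z_j'$ or both lie in the same *blind cell*. The blind cells are $(-\infty,-|m_j|-\ell]$, $[|m_j|+\ell,\infty)$ and, if $|m_j|>\ell$, the middle cell $[\ell-|m_j|,|m_j|-\ell]$.

**Definition 2 (Censored Distance)**
$$r_\ell(m,\Sigma)=\min\big\{\max(\|z+m\|,\|z'-m\|):\ z,z'\text{ equivalent at level }\ell\big\}.$$

In words, we grow equal ellipsoids around the two class means until they contain an equivalent pair. For an equivalent pair let $J=\{j:z_j\ne z_j'\}$. On $J$, both $|z_j+m_j|$ and $|z_j'-m_j|$ are at least $\ell$. A minimizing pair therefore satisfies
$$|J|\le\kappa r_\ell^2/\ell^2,\qquad J\neq\emptyset\Rightarrow r_\ell\ge\ell,\qquad J=\emptyset\Rightarrow r_\ell\ge\|m\|.\tag{3}$$

**Lemma 3** *(i) $\|[m]_\ell\|_2/\sqrt{\lambda_{\max}(\Sigma)}\le r_\ell\le\min(\|m\|,\|[m]_\ell\|)$.*

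*(ii) If $\ell\le\ell'$, then $r_\ell\le r_{\ell'}\le(1+\kappa(\ell'-\ell)/\ell)\,r_\ell$.*

**Proof** (i) Every equivalent pair has $|z_j+m_j|+|z_j'-m_j|\ge2\min(|m_j|,\ell)$, which gives the lower bound. For the upper bounds take $z=z'=0$, and $z=-z'=[m]_\ell-m$.

(ii) Equivalence at level $\ell'$ implies equivalence at level $\ell$. Conversely, take a minimizing pair at level $\ell$. For $j\in J$, move both coordinates into the corresponding cell at level $\ell'$, or to 0 if that cell has disappeared. Each moves by at most $\ell'-\ell$. Now use (3). ∎

### 3.2 The Classifier

Take $\ell,\eta$ as in Lemma 1. For a set $T$ of features and a point $x$, let $\mathcal P_T(x)$ be the set of $(z,w)\in\mathbb R^T\times\mathbb R^T$ such that, for all $j\in T$,
$$|[w_j]_\ell-\hat m_j|\le\eta,\qquad|[z_j+w_j]_\ell-\hat u_{0j}(x_j)|\le\eta,\qquad|[z_j-w_j]_\ell-\hat u_{1j}(x_j)|\le\eta.$$
These are the latent points $z$ and means $w$ that are compatible with the scores. With $\|v\|_*^2=v^T(\hat\Sigma_{TT})^{-1}v$, define
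$$D_0(x)=\min_{\mathcal P_T(x)}\|z+w\|_*,\qquad D_1(x)=\min_{\mathcal P_T(x)}\|z-w\|_*,\qquad\hat g_T(x)=I\{D_1(x)<D_0(x)\}.$$
The empirical counterpart of the censored distance is
$$\hat r_T=\min_x\max(D_0(x),D_1(x)).$$
If $\hat\Sigma_{TT}$ is not positive definite or some $\mathcal P_T(x)$ is empty, set $\hat g_T=0$ and $\hat r_T=0$. Given a budget $s$, we use $\hat g_{\hat T}$, where $\hat T$ maximizes $\hat r_T$ over $1\le|T|\le s$.

### 3.3 Computational Cost

Each constraint confines a linear function to an interval or a half-line. Evaluating $\hat g_T$ therefore takes two convex quadratic programs in $2|T|$ variables. Computing $\hat T$ is a combinatorial search, and we do not claim that it is efficient. Theorem 6 holds for all $T$ simultaneously, so it also covers any faster selection method.

## 4. Theoretical Properties

Our main result places no restriction on $d$ or $m$.

**Theorem 4 (Minimax Error)** *For every $\kappa\geq1$ and $\varepsilon\in(0,1)$ there is an $n_0(\kappa,\varepsilon)$ such that, for all $n\ge n_0$, all $d$, all $m\in\mathbb R^d$ and all $\Sigma$ satisfying (2),*
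$$\bar\Phi\big((1+\varepsilon)r\big)\le\mathcal R_n(m,\Sigma)\le\bar\Phi\big((1-\varepsilon)r-\varepsilon\big),\qquad r=r_L(m,\Sigma).$$
*In particular, $-\log\mathcal R_n=(1+o(1))\,r^2/2$ whenever $n\to\infty$ and $r\to\infty$.*

The lower bound uses only two transformations, the identity and a smooth map that equals the identity outside a compact set in each coordinate. The difficulty in the upper bound is that a test point may have very many censored coordinates, so a union bound over censoring patterns fails. We use an entropy argument instead.

**Corollary 5 (Attainability of the Bayes Exponent)** *The Bayes error is $\bar\Phi(\|m\|)$, and:*

*(i) If $\|m\|_\infty\le L$ and $\|\beta^*\|_\infty\le4L/\lambda_{\max}(\Sigma)$, then $r_L=\|m\|$.*

*(ii) If some $j$ has $|m_j|>L$ and $\beta_j^*\ne0$, then $r_L<\|m\|$.*

**Proof** (i) For an equivalent pair,
$$\|z+m\|^2+\|z'-m\|^2=2\|m\|^2+\|z\|^2+\|z'\|^2+(z-z')^T\beta^*.$$
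There are no middle cells. Hence for $j\in J$ we have $z_j^2+z_j'^2\ge(L+|z_j-z_j'|)^2\ge4L|z_j-z_j'|$. The right side of the display is thus at least $2\|m\|^2$.

(ii) Take $z=-z'=te_j$ with $t$ small and $t\beta_j^*<0$. ∎

Part (i) allows Bayes errors far below any power of $n$, provided the signal is spread over many features.

Now suppose that $m$ and $\Sigma$ are also unknown. The scores reveal that a coordinate of $m$ exceeds the clipping level, but not by how much. We therefore put $\ell_0=\ell-1$ and use the benchmark
$$r_T^*=\inf\big\{r_L(m',\Sigma_{TT}):\ [m']_{\ell_0}=[m_T]_{\ell_0}\big\}.\tag{4}$$
It equals $r_L(m_T,\Sigma_{TT})$ if $\|m_T\|_\infty<\ell_0$. It is always at least $\|[m_T]_{\ell_0}\|_2/\sqrt{\lambda_{\max}(\Sigma)}$. By Theorem 4, every rule built from the features in $T$ has worst-case error at least $\bar\Phi((1+\varepsilon)r_T^*)$ over $f$ and the means in (4).

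**Theorem 6 (Unknown Parameters)** *For every $\kappa$ and $\varepsilon\in(0,1/3)$ there is a $\gamma_0>0$ with the following property. Let $\gamma\in(0,\gamma_0]$, $n\ge n_0(\kappa,\varepsilon,\gamma)$ and $s\log(ed)\le n^\gamma$. On the event of Lemma 1, every $T$ with $1\le|T|\le s$ satisfies*
$$\mathcal C(\hat g_T)\le\bar\Phi\big((1-\varepsilon)\hat r_T-\varepsilon\big),\qquad\hat r_T\ge(1-\varepsilon)r_T^*-\varepsilon.\tag{5}$$
*Consequently, for all $f$, $m$ and $\Sigma$ satisfying (2),*
$$\mathbb E\,\mathcal C(\hat g_{\hat T})\le\bar\Phi\Big((1-2\varepsilon)\max_{|T|\le s}r_T^*-3\varepsilon\Big).$$

The rule thus competes with the best $s$ features. In sparse models it competes with classifiers that use all features.

**Corollary 7 (Sparse Models)** *Suppose that each row of $\Sigma^{-1}$ has at most $k$ nonzero entries. Let $T_0=\{j:\beta_j^*\ne0\text{ or }|m_j|\ge\ell_0\}$. If $s\ge|T_0|k^p$ for an integer $p\ge1$, then*
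$$r^*_{\{1,\dots,d\}}\le(1+C/p)\max_{|T|\le s}r_T^*.$$

## 5. Examples

Fix $d$, $\Sigma$ and $\theta\in\mathbb R^d$, and let $m=L\theta$. The Bayes error is $n^{-\|\theta\|^2+o(1)}$. By Theorem 4 and scaling,
$$\mathcal R_n=n^{-E+o(1)},\qquad E=r_1(\theta,\Sigma)^2.$$

### 5.1 Strong Features

For $\Sigma=I$, Lemma 3(i) gives
$$E=\sum_j\min(\theta_j^2,1).$$
Each feature contributes at most 1 to the exponent, however far apart its class means are.

For general $\Sigma$, let $\theta=t\mathbf 1$ with $t>\|\mathbf 1\|$. Then
$$E=\min_{u\ge\mathbf 1}u^T\Sigma^{-1}u.$$
Indeed, an equivalent pair with a coordinate outside the middle cell has objective value at least $t$, and every other pair has $z+\theta\ge\mathbf 1$. Conversely, the minimizer $u$ has entries below $t$, so $z=-z'=u-\theta$ is an equivalent pair.

This quadratic program also governs Gaussian joint tails (Hashorva and Hüsler, 2003). For common correlation $a\ge0$ it gives $E=d/(1+(d-1)a)$. With $a=1/2$, no fixed number of arbitrarily strong features reaches the exponent 2.

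### 5.2 Exact Variable Selection

Let $\Sigma_{1j}=\Sigma_{j1}=a$ for $j\ge2$, where $0<a<(d-1)^{-1/2}$, and let the other correlations vanish. Take $\theta=(1/a,1,\dots,1)^T$. Then $\beta^*\propto e_1$, and the irrepresentable condition of Han et al. holds with constant $a$.

The best rule built from the one discriminant feature has error $n^{-1+o(1)}$. With all features, Lemma 3(i) gives
$$E\ge\frac d{1+a\sqrt{d-1}},$$
which is arbitrarily close to $d$ for small $a$. The rule of Theorem 6 with $s=d$ comes arbitrarily close to this bound as well.

### 5.3 Weak Features

The outer cells can cause a loss by themselves. Let $d=2$, $\Sigma_{12}=a\in(0,1)$ and $\theta=(1/2,0)^T$. The Bayes exponent $1/(4(1-a^2))$ diverges as $a\uparrow1$. The equivalent pair $z=(3/2,2)^T$, $z'=(3/2,1)^T$ shows that $E\le8/(1+a)$.

### 5.4 The Plug-In Rule

Let $\Sigma=I_2$, $\theta=(1,1/2)^T$, and let $f$ be the identity. Both $E$ and the Bayes exponent equal $5/4$, and Theorem 6 comes arbitrarily close to this value.

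CODA estimates $f_j$ by averaging two winsorized normal scores, one from each class. Lemma 1, applied with $\gamma$ arbitrarily small, shows that its estimate satisfies
$$\hat f_j(Lx_j)/L\to\tfrac12\big([x_j+\theta_j]_1+[x_j-\theta_j]_1\big)$$
uniformly in probability. Suppose that its estimated direction is consistent. Near $x^\circ=(-1/4,1/4)^T$ its limiting score is then a positive multiple of $x_1+x_2$. Hence there are fixed balls arbitrarily close to $x^\circ$ whose dilations by $L$ are assigned to class 1 with probability tending to one. Since $\|x^\circ+\theta\|^2=9/8$, the expected error of CODA is at least $n^{-9/8+o(1)}$.

## 6. Discussions

To first order, not knowing the transformations is the same as observing the test point censored at $\sqrt{2\log n}$ standard deviations from the class means. This determines the minimax exponent in any dimension, leads to an optimal rank-based rule, and shows that recovering the support of $\beta^*$ can conflict with prediction.

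The results need the spectral bound (2), and they identify exponents rather than multiplicative constants. With unknown parameters, optimality is in the minimax sense of (4). Whether the features can be selected optimally in polynomial time remains open.

## Appendix A. Proof of Lemma 1

Fix $k,j$, and let $F_n$ be the empirical distribution function of the $n$ standard normal residuals $Z_j-\mu_{kj}$. Take a grid of mesh at most $\eta/2$ on $[-\ell,\ell]$, including the endpoints.

At a grid point $t$, the values $\Phi(t\pm\eta/2)$ differ from $\Phi(t)$ by at least $c\eta\bar\Phi(|t|)$. By the multiplicative Chernoff bound, the inequalities $\Phi(t-\eta/2)\le F_n(t)\le\Phi(t+\eta/2)$ fail with probability at most
$$2\exp(-c\eta^2n\bar\Phi(\ell))\le2\exp(-cn^{4\gamma}/\ell).$$
A union bound and monotonicity give the first claim.

At $\tilde x_j$ we have $\hat F_{0j}+\hat F_{1j}=1$, so $\hat m_j=-\hat u_{1j}(\tilde x_j)$. With $t=f_j(\tilde x_j)$, the estimate $\hat m_j$ is therefore within $\eta$ of both $[m_j+t]_\ell$ and $[m_j-t]_\ell$. The value $[m_j]_\ell$ lies between these two.

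By Hoeffding's inequality for U-statistics and the identity $\Sigma_{ij}=\sin(\pi\tau_{ij}/2)$, the last claim fails with probability at most $d^2\exp(-cn^{1/3})$. ∎

## Appendix B. Proof of Theorem 4

### B.1 The Lower Bound

We use the inequality of Šidák (1967): a centered Gaussian vector $W$ satisfies $\mathbb P(|W_i|\le a_i\ \forall i)\ge\prod_i\mathbb P(|W_i|\le a_i)$.

Let $(z,z')$ attain $\rho=r_{L+2}$. By Lemma 3, $\rho\le(1+2\kappa/L)r$. If $J=\emptyset$, then (3) shows that the Bayes error is already at least $\bar\Phi(\rho)$. So assume $J\ne\emptyset$, which gives $\rho\ge L$.

For $j\in J$, the intervals of radius 1 about $z_j$ and $z_j'$ lie in the interior of a single blind cell of level $L$. Choose a smooth increasing diffeomorphism $\tilde f_j$ that is the identity outside a compact subset of this interior and satisfies
$$\tilde f_j(t)=t+z_j'-z_j\quad\text{for }|t-z_j|\le1.$$
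For $j\notin J$, let $\tilde f_j$ be the identity. We compare the model $f=\mathrm{id}$ with the model $f=\tilde f$.

Let $\mathcal G$ be the event that every training point is within $L$ of its class mean in every coordinate $j\in J$. The two training densities agree on $\mathcal G$. Since $n\bar\Phi(L)\to0$, Šidák's inequality gives, for large $n$,
$$\mathbb P(\mathcal G)\ge(1-2\bar\Phi(L))^{2n|J|}\ge2^{-|J|}.$$

Put $u=z+m$ and $v=z'-m$, and let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Consider test points $z+w$ with $w$ in
$$B=\{w:\ \|w_J\|_\infty\le1,\ |\langle u,w\rangle|\le\rho,\ |\langle v,w\rangle|\le\rho\}.$$
At such a point, class 0 has density $\phi_\Sigma(w+u)$ under the identity, and class 1 has density $\phi_\Sigma(w+v)$ under $\tilde f$. Both are at least $\phi_\Sigma(w)e^{-\rho-\rho^2/2}$. Šidák's inequality also gives $\int_B\phi_\Sigma\ge2^{-|J|-2}$.

Whichever label a classifier assigns to $z+w$, it is wrong in one of these two cases. Averaging the two risks,
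$$\mathcal R_n\ge4^{-|J|-2}e^{-\rho-\rho^2/2}\ge e^{-(1+C/L)\rho^2/2}\ge\bar\Phi((1+C/L)\rho),$$
where the second step uses (3). ∎

For fixed $d$ we have $\mathbb P(\mathcal G)\to1$, so the bound is not caused by rare training samples.

### B.2 Entropy Estimates

Write $\mathrm{KL}$ for relative entropy. We use the variational inequality
$$\mathbb E_QV\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^V.\tag{6}$$
Together with Gaussian concentration, it gives
$$\mathbb E_QV\le\mathbb E_PV+\sqrt{2\,\mathrm{KL}(Q\|P)}\tag{7}$$
when $P$ is standard Gaussian and $V$ is 1-Lipschitz.

Next let $P$ be a Gaussian law of blocks $W_1,\dots,W_d$, each with identity covariance, whose joint covariance is at most $\kappa I$. Theorem 1(i) of Chen, Dafnis and Paouris (2015), a form of the Brascamp–Lieb inequality, states that
$$\mathbb E\prod_j g_j(W_j)\le\prod_j\big(\mathbb Eg_j(W_j)^\kappa\big)^{1/\kappa}\quad\text{for all }g_j\ge0.$$
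Let $P_j,Q_j$ be the block marginals. Taking $g_j=(dQ_j/dP_j)^{1/\kappa}$ and $V=\sum_j\log g_j$ in (6) gives
$$\sum_j\mathrm{KL}(Q_j\|P_j)\le\kappa\,\mathrm{KL}(Q\|P).\tag{8}$$

In the rest of Appendix B, the scores are clipped at $\ell=L-2$.

**Lemma 8** *For $(\xi,\xi_1,\dots,\xi_n)\in\mathbb R^{n+1}$, let $R=\#\{i:\xi_i\le\xi\}$ and $\hat\xi=[\Phi^{-1}(R/n)]_\ell$. For every $K$ there is a sequence $\tau_n\to0$ such that the following hold for large $n$.*

*(a) If a law $Q$ on $\mathbb R^{n+1}$ has relative entropy $h\le3K$ from the standard Gaussian, then $|\mathbb E_Q(\hat\xi-\xi)|\le\tau_n\sqrt h$.*

*(b) There is a function $U(\xi_1,\dots,\xi_n)$ such that $\xi\le\hat\xi+U$ when $\hat\xi<\ell$, and $\xi\ge\hat\xi-U$ when $\hat\xi>-\ell$. If a law $Q$ on $\mathbb R^n$ has any relative entropy $h$ from the standard Gaussian, then $\mathbb E_QU\le2+\tau_n\sqrt h$.*

**Proof** (a) Under the Gaussian law, $W=\hat\xi-\xi$ is symmetric and tends to zero in probability. The rank $R$ is uniform on $\{0,\dots,n\}$ and $n\bar\Phi(\ell)\ge1$, so $\mathbb P(\hat\xi>t)\le2\bar\Phi(t)$ for $t\ge0$. Every exponential moment of $|W|$ is thus bounded in $n$.

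For fixed $\Lambda$, it follows that $v_n=\mathbb EW^2e^{\Lambda|W|}\to0$. By symmetry, $\log\mathbb Ee^{tW}\le v_nt^2$ for $|t|\le\Lambda$. Applying (6) to $tW$ with $t=\pm\Lambda\sqrt{h/(3K)}$ gives
$$|\mathbb E_QW|\le\sqrt h\,\big(\sqrt{3K}/\Lambda+v_n\Lambda/\sqrt{3K}\big).$$
Let $n\to\infty$ and then $\Lambda\to\infty$.

(b) Let $q$ be the empirical quantile function of $\xi_1,\dots,\xi_n$, and define $V\geq0$ by
$$V^2=n\int(q(\Phi(t))-t)^2\phi(t)\,dt.$$
If $\hat\xi<\ell$, then $R/n\le\Phi(\hat\xi)$, so $q(\Phi(t))>\xi$ for $t>\hat\xi$. Integrating over $(\hat\xi,\hat\xi+1]$ gives
$$V^2\ge n\phi(L-1)(\xi-\hat\xi-1)_+^2\ge\tfrac19e^L(\xi-\hat\xi-1)_+^2.$$
If $\hat\xi>-\ell$, integrating over $[\hat\xi-1,\hat\xi]$ gives the same bound for $(\hat\xi-\xi-1)_+$. We may therefore take $U=1+3e^{-L/2}V$.

Sorting is a contraction, so $V$ is 1-Lipschitz. Corollary 6.14 of Bobkov and Ledoux (2019) states that $\mathbb EV^2\le C\log\log n$ for a Gaussian sample. The claim follows from (7). ∎

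### B.3 The Upper Bound

Let $S=(\hat u_{kj}(X_j))_{k,j}$ collect the scores of the test point. It takes values in a finite set $\mathcal S$, and its law does not depend on $f$. Let $P_k$ be the joint law of the latent training data and the latent test point $Z$, when $Z$ has class $k$.

For $A\subseteq\mathcal S$, put
$$\omega(A)=\sum_{\sigma\in A}\min_kP_k(S=\sigma),\qquad H(A)=-\log\omega(A).$$
The likelihood ratio test based on $S$ has error $\omega(\mathcal S)/2$. We first prove that, for $n\ge n_0(\kappa,\varepsilon)$,
$$H(\mathcal S)\ge(1-\varepsilon)^2r^2/2.\tag{9}$$
Suppose that (9) fails. We will construct an equivalent pair that contradicts Definition 2. The way we stabilize conditional means is modeled on the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012).

**Step 1: Conditional means.** For $\omega(A)>0$, let $Q_k^A$ be the law that draws $S$ from $\omega$ restricted to $A$ and normalized, and then draws the data from $P_k(\cdot\mid S)$. Then $dQ_k^A/dP_k\le e^{H(A)}$, and $S$ has the same law under $Q_0^A$ and $Q_1^A$.

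Let $z_k^A$ be the mean of $Z$ under $Q_k^A$. Applying (7) to linear functions gives
$$\|z_k^A-\mu_k\|^2\le2H(A).\tag{10}$$
Let block $j$ consist of the $2n+1$ latent values of feature $j$, and define
$$h_j(A)=\mathrm{KL}(Q^A_{0,j}\|P_{0,j})+\mathrm{KL}(Q^A_{1,j}\|P_{1,j})+[m_j]_L^2.$$
The blocks have joint covariance $\Sigma\otimes I$. By (8) and Lemma 3(i),
$$\sum_jh_j(A)\le2\kappa H(A)+\kappa r^2.\tag{11}$$

**Step 2: A stable event.** Choose $M>4$ with $(1-\varepsilon)\sqrt{M/(M-4)}\le1-\varepsilon/2$. Among the sets with $\omega(A)>0$, let $A$ maximize
$$F(A)=\sum_k\|z_k^A-\mu_k\|^2-MH(A).$$
By (10), $-MH(\mathcal S)\le F(A)\le(4-M)H(A)$. Hence
$$\sqrt{2H(A)}\le(1-\varepsilon/2)r.\tag{12}$$

Let $K\ge20\kappa$ be a constant to be chosen, and let $\mathcal H=\{j:h_j(A)>K\}$. By (11) and (12), $|\mathcal H|\le2\kappa r^2/K$.

Partition $A$ according to whether each score $\hat u_{kj}(X_j)$ with $j\in\mathcal H$ equals $-\ell$, equals $\ell$, or lies strictly between. There are at most $9^{|\mathcal H|}$ parts $A_i$ with positive weight $p_i=\omega(A_i)/\omega(A)$.

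We have $z_k^A=\sum_ip_iz_k^{A_i}$ and $\sum_ip_iF(A_i)\le F(A)$. Therefore
$$\sum_ip_i\sum_k\|z_k^{A_i}-z_k^A\|^2\le M\sum_ip_i\log(1/p_i)\le M|\mathcal H|\log9.$$
So the weighted average of $\sum_k\|z_k^{A_i}-z_k^A\|^2+M\log(1/p_i)$ is at most $5M|\mathcal H|$. Some part $B$ thus satisfies
$$\sum_k\|z_k^B-z_k^A\|^2\le5M|\mathcal H|,\qquad H(B)\le H(A)+5|\mathcal H|\le r^2.\tag{13}$$

**Step 3: Coordinates outside $\mathcal H$.** Let $j\notin\mathcal H$, and take $n$ so large that $L^2>K$. Then $[m_j]_L=m_j$. Write $a=\mathrm{KL}(Q^A_{1,j}\|P_{1,j})$. Since $\log(dP_{1,j}/dP_{0,j})=2m_jZ_j$, inequality (7) gives
$$\mathrm{KL}(Q^A_{1,j}\|P_{0,j})=a+2m_jz^A_{1,j}\le(\sqrt a+\sqrt2|m_j|)^2\le3h_j(A).$$
Apply Lemma 8(a) to $\xi=Z_j+m_j$ and the class 0 training residuals, under both $Q_0^A$ and $Q_1^A$. The score $\hat\xi$ is a function of $S$, so it has the same mean under both laws. It follows that
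$$|z^A_{0,j}-z^A_{1,j}|\le3\tau_n\sqrt{h_j(A)}.$$
Let $y_{0,j}=y_{1,j}$ be the midpoint of these two numbers.

**Step 4: Coordinates in $\mathcal H$.** Let $j\in\mathcal H$ and $b_j=4+\tau_n\sqrt{h_j(B)}$. We claim that there are $y_{0,j},y_{1,j}$, equivalent at level $L$, with $|y_{k,j}-z^B_{k,j}|\le b_j$. The training residuals are standard Gaussian under both $P_0$ and $P_1$, so we may take expectations in Lemma 8(b) under both $Q_0^B$ and $Q_1^B$.

If one of the two scores lies strictly between $-\ell$ and $\ell$ on $B$, this gives $|z^B_{0,j}-z^B_{1,j}|\le2b_j$, and we take the midpoint.

Otherwise the two scores equal $\sigma_0\ell$ and $\sigma_1\ell$ on $B$, for fixed signs $\sigma_k$. Then both $z^B_{0,j}$ and $z^B_{1,j}$ lie within $b_j$ of each of the half-lines
$$\{t:\sigma_k(t-\mu_{kj})\ge L\},\qquad k=0,1.$$
If the half-lines intersect, all points of the intersection are equivalent, and we project both numbers onto it. If they are disjoint, the two numbers are within $2b_j$ of each other, and we take the midpoint. This proves the claim.

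**Step 5: The contradiction.** The vectors $y_0,y_1$ are equivalent at level $L$. Steps 3 and 4, with (11) and (13), give
$$\|y_k-z_k^A\|\le C\big(\sqrt{M|\mathcal H|}+\tau_nr\big)\le C\big(\sqrt{M/K}+\tau_n\big)r.$$
Choose $K$, and then $n_0$, so that this is less than $\varepsilon r/2$. Both choices depend only on $\kappa$ and $\varepsilon$. By (10) and (12), $\max_k\|y_k-\mu_k\|<r$. This contradicts Definition 2 and proves (9).

**Step 6: Bounded distances.** By (9), $\mathcal R_n\le\bar\Phi((1-2\varepsilon)r)$ once $r$ exceeds some $r_0(\varepsilon)$. It remains to treat $r\le r_0<L$. Here $r=\|m\|$ by (3) and Lemma 3, and we may assume $m\ne0$.

Put $b=\Sigma^{-1}m/r$ and $W_j=\hat u_{0j}(X_j)-m_j-Z_j$. Classify by the sign of the observable quantity $b^T(Z+W)$. We have $\|b\|_2\le\sqrt\kappa$, and $b^TZ$ is $N(-r,1)$ under $P_0$ and $N(r,1)$ under $P_1$.

Fix $\delta\in(0,1)$. Suppose that one of the events $\{\pm b^TW>\delta\}$ has $P_0$-probability at least $\delta$, and let $Q$ be $P_0$ conditioned on it. Then $\mathrm{KL}(Q\|P_0)\le\log(1/\delta)$. Lemma 8(a), with $K=\log(1/\delta)$, and (8) give
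$$\delta\le\|b\|_2\|\mathbb E_QW\|_2\le\kappa\tau_n\sqrt{\log(1/\delta)},$$
which is false for large $n$.

Thus $b^TW\to0$ in $P_0$-probability, uniformly in $d$, $m$ and $\Sigma$. The same holds under $P_1$, because $P_1(\cdot)\le e^{2r_0^2}P_0(\cdot)^{1/2}$ by Cauchy–Schwarz. The error is therefore at most $\bar\Phi(r)+o(1)\le\bar\Phi(r-\varepsilon)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix C. Proof of Theorem 6

We work on the event of Lemma 1, fix $T$, and restrict all vectors and $\Sigma$ to $T$. Write $\rho=\hat r_T$. All $o(1)$ terms are uniform. We will use two facts.

First, $(f(x),m)\in\mathcal P_T(x)$ for every $x$.

Second, let $\|v\|^2\le Cs\ell^2$. Passing between $\|v\|^2$ and $\|v\|_*^2$ changes the value by $O(s^2\ell^2n^{-1/3})=o(1)$. Moving every coordinate of $v$ by $O(\eta)$ changes it by $O(s\ell\eta)=o(1)$.

For $x=f^{-1}(0)$ we also have $(0,[m]_\ell)\in\mathcal P_T(x)$. Hence
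$$\rho\le\|[m]_\ell\|+o(1)\le\ell\sqrt{\kappa s}+o(1).\tag{14}$$

**Step 1: The lower bound on $\rho$.** Choose $x$ and $(z,w),(z',w')\in\mathcal P_T(x)$ such that $u=z+w$ and $v=z'-w'$ satisfy $\|u\|_*,\|v\|_*\le\rho$. We construct $m'$ and $\tilde v$ with
$$[m']_{\ell_0}=[m]_{\ell_0},\qquad\|\tilde v-v\|_\infty\le6\eta,$$
such that $u-m'$ and $\tilde v+m'$ are equivalent at level $\ell_0$ for the mean $m'$.

Fix a coordinate and drop its index. After clipping at $\ell$, the two members of each of the pairs
$$(u,\ v+2w'),\qquad(v,\ u-2w),\qquad(w,\ m),\qquad(w',\ m)$$
differ by at most $2\eta$. There are three cases.

*Case 1: $\min(|u|,|v|)\le\ell-1/2$.* Then $u-v$ is within $2\eta$ of $2w'$ or of $2w$. Each of $w,w'$ is within $2\eta$ of a number $m'$ with $[m']_{\ell_0}=[m]_{\ell_0}$. Take the corresponding $m'$ and put $\tilde v=u-2m'$.

*Case 2: $|u|,|v|>\ell-1/2$, with opposite signs.* Say $u>0>v$. Then $u-2w<-\ell+1/2+2\eta$, so $w>\ell-1/2-\eta$ and $m>\ell_0$. Take $m'=(u-v)/2>\ell_0$ and $\tilde v=v$.

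*Case 3: $|u|,|v|>\ell-1/2$, with equal signs.* Say both are positive. Take $m'=[m]_{\ell_0}$ and $\tilde v=v$. It suffices to show that $u-2m'$ and $v+2m'$ are at least $\ell_0$. If $m'\ge0$, then $w\ge m'-2\eta$, so $u-2m'\ge u-2w-4\eta\ge\ell_0$, while $v+2m'\geq v$. If $m'<0$, use $w'\le m'+2\eta$ in the same way.

It follows that
$$\rho\ge r_{\ell_0}(m',\Sigma)-o(1).\tag{15}$$
Since $L/\ell_0\to(1-8\gamma)^{-1/2}$, Lemma 3(ii) gives the second inequality of (5) when $\gamma$ is small.

**Step 2: An error forces a large projection.** By symmetry, consider a test point of class 0. Write $Z=-m+\xi$ with $\xi\sim N(0,\Sigma)$, and count ties as errors. By (14) and a chi-square bound, the event $\|\xi\|^2>4\kappa s\ell^2$ has probability $o(\bar\Phi(\rho))$. We exclude it.

Define
$$G=\{j:|m_j|\ge\ell_0\},\qquad N=\{j:|\xi_j|\ge\ell_0\},\qquad J=G\cup N.$$
If $X$ is misclassified, then $D_1(X)\le D_0(X)\le\|\xi\|_*$. So some $(z',w')\in\mathcal P_T(X)$ has $\|z'-w'\|_*\le\|\xi\|_*$.

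For $j\notin J$, the constraints give $|w_j'-m_j|\le2\eta$ and $|z_j'+w_j'-\xi_j|\le2\eta$. Replace these coordinates of $(z',w')$ by $(Z_j,m_j)$. The point stays in $\mathcal P_T(X)$, and $v=z'-w'$ now satisfies
$$\|v\|^2\le\|\xi\|^2+\delta_n,\qquad v_j=\xi_j-2m_j\quad(j\notin J),\tag{16}$$
for a deterministic sequence $\delta_n\downarrow0$.

Let $\Pi_J$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the span of $m$ and $\{e_j,\Sigma e_j:j\in J\}$. Put $y=\xi-\Pi_J\xi$. For $j\in J$ we have $y_j=\langle\Sigma e_j,y\rangle=0$. By (16), $\xi-v$ lies in the range of $\Pi_J$, so $\Pi_Jv=v-y$.

The point $x^*=f^{-1}(Z-y)$ agrees with $X$ on $J$. Because the constraints are coordinatewise, both $(Z-y,m)$ and $(z'-y,w')$ belong to $\mathcal P_T(x^*)$. Therefore
$$\rho\le\max(\|\Pi_J\xi\|_*,\|\Pi_Jv\|_*).$$
Also $\|\Pi_Jv\|^2-\|\Pi_J\xi\|^2=\|v\|^2-\|\xi\|^2\le\delta_n$. An error thus implies
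$$\|\Pi_J\xi\|^2\ge\rho^2-1.\tag{17}$$

**Step 3: The case $\rho\ge\ell_0/2$.** Put $q=\lceil\kappa(\rho+1)^2/\ell_0^2\rceil$, so that $q\le C\rho^2/\log n$. By (15) and Lemma 3(i), $|G|\le q$.

If $|N|>q$, choose $N'\subset N$ of size $q$. The projection $\Pi_{G\cup N'}$ preserves the coordinates in $N'$, so $\|\Pi_{G\cup N'}\xi\|^2\ge q\ell_0^2/\kappa\ge\rho^2$. In all cases, then, an error implies (17) for some set $G\cup N'$ with $|N'|\le q$.

There are at most $(s+1)^q$ such sets, and each projection has rank at most $4q+1$. The bound $\mathbb P(\chi_p^2\ge t)\le\varepsilon^{-p/2}e^{-(1-\varepsilon)t/2}$ shows that the error probability is at most
$$(s+1)^q\varepsilon^{-(4q+1)/2}e^{-(1-\varepsilon)(\rho^2-1)/2}+o(\bar\Phi(\rho))\le e^{-(1-\varepsilon-C\gamma-o(1))\rho^2/2}.$$
If $C\gamma<\varepsilon(1-\varepsilon)$ and $n$ is large, this is at most $\bar\Phi((1-\varepsilon)\rho)$.

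**Step 4: The case $\rho<\ell_0/2$.** By (15) and (3), $\|m'\|<\ell_0$. Hence $G=\emptyset$, and (14) gives $\rho\le\|m\|+o(1)$. Since $\gamma\le1/10$,
$$\mathbb P(N\ne\emptyset)\le2s\bar\Phi(\ell_0)=o(\bar\Phi(\ell_0/2)).$$
When $N=\emptyset$, (16) reads $\langle\xi,m\rangle\ge\|m\|^2-\delta_n/4$. If $\|m\|\ge\sqrt{\delta_n}$, this event has probability at most $\bar\Phi(\rho-o(1))$. If $\|m\|<\sqrt{\delta_n}$, every rule using the features in $T$ has error at most $\Phi(\|m\|)=\bar\Phi(\rho-o(1))$.

Terms of size $o(\bar\Phi(\rho))$ can be absorbed, because $\bar\Phi(t-a)\ge(1+ca)\bar\Phi(t)$ for $t\ge-1$ and $0<a\le1$. This completes the proof of (5).

Finally, $(r_T^*)^2\le\kappa sL^2=o(n^{2\gamma})$. The failure probability in Lemma 1 is therefore $o(\bar\Phi(\max_Tr_T^*))$ and is absorbed in the same way. ∎

## Appendix D. Proof of Corollary 7

If $T_0=\emptyset$, then $m=0$ and there is nothing to prove. Otherwise let $T_i$ be the set of indices within distance $i$ of $T_0$ in the graph of $\Sigma^{-1}$. Put $T=T_p$, so that $|T|\le s$. Let $\bar m=[m]_{\ell_0}$. The vector $\Sigma^{-1}\bar m=\beta^*/2+\Sigma^{-1}(\bar m-m)$ is supported on $T_1$.

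Take any $m'$ as in (4) and a pair $(z,z')$ attaining $\rho=r_L(m',\Sigma_{TT})$. Define
$$u=\Sigma_{\cdot T}(\Sigma_{TT})^{-1}(z+m'),\qquad v=\Sigma_{\cdot T}(\Sigma_{TT})^{-1}(z'-m').$$
These extend the two residuals to $\mathbb R^d$, and $\|u\|,\|v\|\le\rho$. Extend $m'$ by $m$ outside $T$. The support property and Lemma 3(i) give
$$\|\bar m\|^2=\bar m_T^T(\Sigma_{TT})^{-1}\bar m_T\le\kappa^2\rho^2.$$
Hence $a=u-\bar m$ and $a'=v+\bar m$ have Euclidean norm at most $C\rho$.

For $1\le i\le p$, set $u^{(i)}=\bar m+a1_{T_i}$ and $v^{(i)}=-\bar m+a'1_{T_i}$. The points $u^{(i)}-m'$ and $v^{(i)}+m'$ agree with $z$ and $z'$ on $T_i$ and vanish elsewhere. They are therefore equivalent at level $L$ for the mean $m'$.

We have $\langle\bar m,a1_{T_i^c}\rangle=0$, and edges leaving $T_i$ join only adjacent layers. Thus
$$\|u^{(i)}\|^2\le\|u\|^2-2\langle a1_{T_i},a1_{T_i^c}\rangle\le\rho^2+\kappa\|a1_{T_{i+1}\setminus T_{i-1}}\|_2^2,$$
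and likewise for $v^{(i)}$ and $a'$. Summed over $i$, the remainder terms total at most $C\rho^2$. For some $i$, both squared norms are therefore at most $(1+C/p)\rho^2$. Taking the infimum over $m'$ proves the corollary. ∎
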